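\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\re}{\varrho_e}
\newcommand{\rh}{\varrho_h}
\newcommand{\rT}{\varrho_T}
\newcommand{\pn}{\varPi_n}
\newcommand{\id}{\mathcal{I}}
\newcommand{\st}{\mathfrak{str}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Alignment Strength and Total Correlation:\\ A Proof from One Second Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fishkind, Meng, Sun, Priebe, and Lyzinski proved that, for correlated Bernoulli graphs, the difference between the alignment strength of the natural bijection and the total correlation $\rT$ tends to zero almost surely. We give a shorter proof, which reads the result from the sign of one random variable and needs only one second moment estimate. The same computation yields a finite-sample error bound and extends the theorem to sparse graphs.
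\end{abstract}

\section{Overview \label{S:overview}}

Let $G$ and $H$ be graphs on the vertex set $[n]:=\{1,\ldots,n\}$, where $n\geq 2$. Write $\pn$ for the set of bijections of $[n]$ and $\id$ for the identity. For $\phi\in\pn$, let $d(G,H,\phi)$ count the vertex pairs $u$ for which exactly one of the statements ``$u$ is an edge of $G$'' and ``$\phi(u)$ is an edge of $H$'' is true. Fishkind, Meng, Sun, Priebe, and Lyzinski \cite{source} introduced the {\it alignment strength}
\begin{equation} \label{eqn:st}
\st(G,H,\phi):=1-\frac{d(G,H,\phi)}{\frac{1}{n!}\sum_{\phi'\in\pn}d(G,H,\phi')},
\end{equation}
which is defined whenever the denominator is nonzero. Their main result \cite[Theorem~4]{source} says that, for correlated Bernoulli graphs, $\st(G,H,\id)$ is asymptotically equal to a model parameter $\rT$, the {\it total correlation}.

Their proof is elementary and has four stages. It expresses the denominator through the edge densities of $G$ and $H$, proves strong laws for these densities, proves another strong law for the numerator, and carries the three limits through products and a quotient.

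We bypass the densities and the quotient. A ratio with positive denominator is less than $\lambda$ exactly when $\lambda$ times the denominator, minus the numerator, is positive. For the ratio in Equation~\ref{eqn:st}, this difference is a double sum over vertex pairs, and one second moment determines its sign. Clearing a denominator in this way is a classical device of Fieller \cite{fieller}.

The paper is arranged as follows. Section~\ref{S:randG} recalls the model, and Section~\ref{S:main} contains the whole proof. Section~\ref{S:sparse}, which is not needed for that proof, gives the error bound and the sparse case. Section~\ref{S:discussion} discusses earlier work.

\section{Random graph setting: correlated Bernoulli graphs \label{S:randG}}

The letters $u,v,u',v'$ range over the $N:=\binom{n}{2}$ vertex pairs. Let $X_u$ and $Y_u$ be the indicators that $u$ is an edge of $G$ and of $H$, respectively. The model of \cite{source} has an {\it edge correlation} $\re\in[0,1]$ and {\it Bernoulli parameters} $p_u\in[0,1]$, not all $0$ and not all $1$. The $N$ vectors $(X_u,Y_u)$ are independent, and
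\[
\e X_u=\e Y_u=p_u,\qquad \textup{Cov}(X_u,Y_u)=\re\,p_u(1-p_u).
\]
Put $\mu:=\frac1N\sum_u p_u$ and $\sigma^2:=\frac1N\sum_u p_u^2-\mu^2$. The {\it heterogeneity correlation} $\rh$ and the {\it total correlation} $\rT$ are given by
\[
\rh:=\frac{\sigma^2}{\mu(1-\mu)},\qquad 1-\rT:=(1-\re)(1-\rh).
\]
Both lie in $[0,1]$, since $0\leq\sigma^2\leq\mu-\mu^2$. We abbreviate $q:=2\mu(1-\mu)$.

In limit statements there is one pair $G,H$ for each $n$, all on a common probability space. Every parameter may vary with $n$, and the dependence between different values of $n$ is arbitrary.

\section{Alignment strength is total correlation, by a sign test \label{S:main}}

Let $Z_{uv}:=(X_u-Y_v)^2$, and let $\av{\cdot}$ denote the average over all $N^2$ choices of $(u,v)$. Then $d(G,H,\phi)=\sum_u Z_{u\phi(u)}$. A uniformly random bijection sends each $u$ to a uniformly random $v$, so $1-\st(G,H,\id)=\av{Z_{uu}}/\av{Z_{uv}}$. For $\epsilon\in[-1,1]$, set $\lambda:=1-\rT+\epsilon$ and $W:=\av{\lambda Z_{uv}-Z_{uu}}$. If $W\neq 0$, then some $Z_{uv}$ is positive, so the alignment strength is defined and
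\begin{equation} \label{eqn:sign}
\st(G,H,\id)-\rT+\epsilon=\frac{W}{\av{Z_{uv}}}\quad\text{has the sign of } W.
\end{equation}

\begin{lemma} \label{lem:moment}
We have $\e(W-\epsilon q)^2\leq 45/N$.
\end{lemma}

\noindent {\bf Proof:} For $u\neq v$, the mean of $Z_{uv}$ is $r_{uv}:=p_u+p_v-2p_up_v$; we define $r_{uu}$ by the same formula. Also, $\e Z_{uu}=\textup{Var}(X_u-Y_u)=2(1-\re)p_u(1-p_u)$. Averaging gives
\[
\av{r_{uv}}=q,\qquad \av{\e Z_{uu}}=2(1-\re)(\mu-\mu^2-\sigma^2)=(1-\rT)q.
\]
Therefore
\[
W-\epsilon q=\av{R_{uv}},\qquad\text{where}\quad R_{uv}:=\lambda(Z_{uv}-r_{uv})-(Z_{uu}-\e Z_{uu}).
\]
Here $|R_{uv}|\leq|\lambda|+1\leq 3$. Expand $\e\av{R_{uv}}^2$ as the average of the $N^4$ terms $\e[R_{uv}R_{u'v'}]$. If $u\neq v$ and $u,v\notin\{u',v'\}$, then $R_{uv}$ has mean zero and is independent of $R_{u'v'}$, so the term vanishes. For each $(u',v')$, this leaves at most $N+4N$ of the $N^2$ choices of $(u,v)$, and each remaining term is at most $9$. $\qed$

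\begin{theorem}[{\cite[Theorem 4]{source}}] \label{thm:main}
If $\mu$ is bounded away from $0$ and $1$, then $\st(G,H,\id)-\rT\stackrel{a.s.}{\rightarrow}0$.
\end{theorem}

\noindent {\bf Proof:} Fix $\epsilon\neq0$. Since $\sum_n 1/N<\infty$, Lemma~\ref{lem:moment} shows that $\sum_n(W-\epsilon q)^2$ has finite mean, so $W-\epsilon q\rightarrow0$ almost surely. As $q$ is bounded away from $0$, almost surely $W$ has the sign of $\epsilon$ for all large $n$. Take $\epsilon=\pm1/k$ for $k=1,2,\ldots$. By Equation~\ref{eqn:sign}, almost surely, for each $k$ and all large $n$, the alignment strength is defined and lies within $1/k$ of $\rT$. $\qed$

\section{Sparse graphs and total correlation $\rT$ \label{S:sparse}}

Bounding the remaining terms in Lemma~\ref{lem:moment} more carefully gives a stronger result.

\begin{theorem} \label{thm:sparse}
For every $n\geq2$, every choice of model parameters, and every $\eta\in(0,1]$,
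\[
\p\Big[\,\st(G,H,\id)\text{ is undefined or }\big|\st(G,H,\id)-\rT\big|\geq\eta\,\Big]\leq\frac{90}{\eta^2N\mu(1-\mu)}.
\]
\end{theorem}

\noindent {\bf Proof:} We have $\e Z_{uv}\leq r_{uv}$ for all $u,v$, including $u=v$. Hence
\[
\av{\e|R_{uv}|}\leq 2|\lambda|\av{r_{uv}}+2\av{\e Z_{uu}}\leq 6q.
\]
In the proof of Lemma~\ref{lem:moment}, bound each remaining term by $3\,\e|R_{u'v'}|$ in place of $9$. This gives
\[
\e(W-\epsilon q)^2\leq\frac{15}{N}\av{\e|R_{uv}|}\leq\frac{90q}{N}.
\]
By Equation~\ref{eqn:sign}, the event in the theorem forces $|W-\epsilon q|\geq\eta q$ for $\epsilon=\eta$ or for $\epsilon=-\eta$. By Markov's Inequality, each of these has probability at most $90/(\eta^2qN)$. $\qed$\\

Thus $\st(G,H,\id)-\rT$ tends to $0$ in probability whenever $N\mu(1-\mu)\rightarrow\infty$. By the Borel--Cantelli Lemma, it does so almost surely whenever $\sum_n\big(N\mu(1-\mu)\big)^{-1}<\infty$. For example, almost sure convergence holds if $\mu\leq\frac12$ and the expected average degree $(n-1)\mu$ is at least $(\log n)^2$ for all large $n$.

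The condition $N\mu(1-\mu)\rightarrow\infty$ cannot be dropped. If $\re=0$ and every $p_u$ equals $1/N$, then with probability tending to $e^{-2}$ both graphs are edgeless and the alignment strength is undefined.

\section{Discussion and future work \label{S:discussion}}

The model, the definitions, and Theorem~\ref{thm:main} are due to \cite{source}. The later papers \cite{complete,phantom,rooney} quote the theorem from there, and we know of no other earlier proof. Our argument shares two computations with \cite{source}, both redone above: averaging over a random bijection (their Lemma~1) and the mean number of disagreements (their Theorem~3).

The remaining techniques are also standard. Besides Fieller's device, the sign test at $\pm\epsilon$ is the usual consistency argument for the root of a monotone estimating equation \cite[Lemma~5.10]{vdv}. Discarding the terms with disjoint indices goes back to Hoeffding's variance calculation for $U$-statistics \cite{hoeffding}. None of these results is invoked in our proofs.

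The contribution here is to apply these ideas directly to Equation~\ref{eqn:st}. The three strong laws of \cite{source} are replaced by one. No limit has to pass through a product or a quotient, and the random denominator never has to be bounded away from zero. The only cost is that the summands of $W$ are not all independent, which is handled by the count at the end of Lemma~\ref{lem:moment}.

The proofs also cover the model of \cite{complete}, in which each pair $u$ has its own correlation $\varrho_u\in[0,1]$, since there $\av{\e Z_{uu}}=(1-\rT)q$ is the definition of $\rT$. They do not address a bijection chosen after seeing the graphs, such as the output of a graph matching algorithm. That case is the subject of the Phantom Alignment Strength Conjecture \cite{phantom}.

\end{document}
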